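# Optimal Rescaling and Nuggets for the Ill-Conditioning Problem of Gradient-Enhanced Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient-enhanced Gaussian processes (GPs) often have severely ill-conditioned covariance matrices. Marchildon and Zingg showed that rescaling the data and adding a nugget keeps the condition number below a chosen threshold $\kappa_{\max}$. Their proof covers the Gaussian kernel with equal hyperparameters in a limited range. For $n$ points in $d$ dimensions and the nugget $n/(\kappa_{\max}-1)$, it needs a distance $2\sqrt d$ between points. In this paper the required rescaling is determined for every design, up to a factor independent of $n$ and $d$. The result covers unequal hyperparameters, essentially the largest possible range, and the rational quadratic and Matérn kernels. The optimal distance is shown to be of order $n^{-1/\max(d,2)}$ and always below $1.87$. For the Gaussian kernel its high-dimensional limit is $1.138\ldots$. The later preconditioning method is also improved. The dimension is removed from its nugget, and for the Gaussian kernel a point-dependent nugget is given that is optimal within a factor $e^{3/2}$ among block-diagonal majorants, for every design and all hyperparameters.

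**Keywords** Gaussian process · Covariance matrix · Condition number · Nugget

**Mathematics Subject Classification (2020)** 15A12 · 60G15 · 65F35

## 1 Introduction

Gradient evaluations can make a GP surrogate much more accurate, but they worsen the conditioning of its covariance matrix [5]. Without gradients, a small nugget controls the condition number [10], and the effect of separating the points has been analyzed with packing and Fourier arguments [3,13]. With gradients, the diagonal of the matrix grows with the hyperparameters, so a fixed nugget is not enough. One remedy is to discard data [2].

Marchildon and Zingg [7] gave a guarantee that keeps all of the data. Their method is non-intrusive, since it only rescales the inputs to an existing code. For the Gaussian kernel they proved that the minimum distance $v_{\min}=2\sqrt d$ and the nugget $n/(\kappa_{\max}-1)$ suffice. A distance of order $\sqrt{\ln(nd)}$ also suffices, with a nugget that grows with $d$. Both statements assume that the hyperparameters are equal, and both stop where Gershgorin's bounds show the matrix to be diagonally dominant. Unequal hyperparameters and other kernels were treated numerically.

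The same authors later removed these restrictions with a diagonal preconditioner that depends on the hyperparameters [8]. Its nugget is of order $n\sqrt d/\kappa_{\max}$ for the Gaussian kernel and $nd/\kappa_{\max}$ for other kernels. The most recent versions compute the nugget from the largest absolute row sum of the matrix [9,6].

Rescaling and nuggets both act as artificial noise, so each should be as small as possible. This paper determines how small they can be.

1. A design is shown to satisfy the guarantee if an explicit geometric quantity $W$ is at most $n/10$. For the Gaussian kernel it does so only if $W\le 10n$. The same holds for all scale mixtures of Gaussian kernels with a different second constant (Theorem 1).
2. The optimal distance is of order $n^{-1/\max(d,2)}$, uniformly in $n$ and $d$. Its high-dimensional limit is found exactly for the Gaussian kernel (Theorem 2).
3. For the preconditioned Gaussian matrix, the regular simplex is shown to maximize the largest eigenvalue at a given separation (Theorem 3). A nugget that is near-optimal for each individual design is then constructed (Theorem 4).

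Sections 2 and 3 give the notation and the kernels. The nugget is discussed in Section 4, and the guarantee is formulated in Section 5. Section 6 derives the eigenvalue bounds. They are used in Sections 7, 8, and 9 to minimize the rescaling, the distance, and the nugget, respectively. The resulting procedure is given in Section 10. Three technical proofs follow the references.

## 2 Notation

A design $\mathsf X$ consists of points $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$ with $n\ge2$, and $x_i^{(\ell)}$ is the $\ell$-th coordinate of $\boldsymbol x_i$. Norms and the condition number $\kappa$ are Euclidean, and $\kappa_{\max}>1$. We write $\mathsf A\preceq\mathsf B$ if $\mathsf B-\mathsf A$ is positive semidefinite.

Observations are ordered by point. A vector $\boldsymbol c\in\mathbb R^{n(d+1)}$ thus has blocks $\boldsymbol c_i=(a_i,\boldsymbol b_i)$, where $a_i$ corresponds to the function value and $\boldsymbol b_i$ to the gradient. The diagonal matrix $\mathsf D(\sigma_0,\sigma_1)$ has the entry $\sigma_0$ for each function value and $\sigma_1$ for each derivative.

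## 3 Kernels and covariance matrices

Throughout the paper a kernel has the form
$$
k(\boldsymbol x,\boldsymbol y)=\phi\Big(\sum_{\ell=1}^d\theta_\ell\,(x^{(\ell)}-y^{(\ell)})^2\Big),\qquad \phi(t)=\int e^{-st}\,d\mu(s), \tag{1}
$$
where $\theta_\ell>0$ and $\mu$ is a probability measure on $(0,\infty)$ with mean one. These are Schoenberg's scale mixtures [12]. Any finite mean can be absorbed into $\boldsymbol\theta$. We set
$$p=\mu([1,\infty))>0 .$$

The Gaussian kernel has $s=1$ and $p=1$. The rational quadratic kernel has a gamma distribution for $s$, with $p=3e^{-2}$ when its exponent is $2$. The Matérn kernel with smoothness $\nu>1$ has an inverse gamma distribution, with $p\approx0.30$ for $\nu=5/2$.

Let $\mathsf K_\nabla(\boldsymbol\theta)$ be the covariance matrix of the function values and gradients at the design, and let $\mathsf G(\boldsymbol\theta)$ be this matrix for the Gaussian kernel. Since $\mu$ has a finite mean, we may differentiate under the integral to get
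$$
\mathsf K_\nabla(\boldsymbol\theta)=\int\mathsf G(s\boldsymbol\theta)\,d\mu(s). \tag{2}
$$

Each diagonal block of $\mathsf K_\nabla$ is $\operatorname{diag}(1,2\theta_1,\dots,2\theta_d)$. Let $\mathsf P$ be the square root of the diagonal of $\mathsf K_\nabla$. The preconditioned matrices of [8] are $\tilde{\mathsf K}_\nabla=\mathsf P^{-1}\mathsf K_\nabla\mathsf P^{-1}$ and $\tilde{\mathsf G}=\mathsf P^{-1}\mathsf G\mathsf P^{-1}$.

Put $z_i^{(\ell)}=\sqrt{2\theta_\ell}\,x_i^{(\ell)}$, $\boldsymbol z_{ij}=\boldsymbol z_i-\boldsymbol z_j$, and $t_{ij}=\|\boldsymbol z_{ij}\|^2/2$. The blocks of $\tilde{\mathsf G}$ are
$$
\tilde{\mathsf G}_{ij}=e^{-t_{ij}}\begin{bmatrix}1&\boldsymbol z_{ij}^T\\-\boldsymbol z_{ij}&\mathsf I-\boldsymbol z_{ij}\boldsymbol z_{ij}^T\end{bmatrix},
$$
and hence
$$
\boldsymbol c_i^T\tilde{\mathsf G}_{ij}\boldsymbol c_j=e^{-t_{ij}}\Big[(a_i-\boldsymbol z_{ij}^T\boldsymbol b_i)(a_j-\boldsymbol z_{ji}^T\boldsymbol b_j)+\boldsymbol b_i^T\boldsymbol b_j\Big]. \tag{3}
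$$

## 4 The role of the nugget

Until Section 9 we use the nugget of the gradient-free problem,
$$
\eta=\frac{n}{\kappa_{\max}-1}. \tag{4}
$$
For a positive semidefinite matrix $\mathsf A$, rearranging the definition of $\kappa$ gives
$$
\kappa(\mathsf A+\eta\mathsf I)\le\kappa_{\max}\iff\lambda_{\max}(\mathsf A)-\kappa_{\max}\lambda_{\min}(\mathsf A)\le n. \tag{5}
$$
A standard property of positive semidefinite block matrices already removes the factors $\sqrt d$ and $d$ from the nuggets of [8].

**Proposition 1** *For every kernel, design, and $\boldsymbol\theta$, we have $\kappa(\tilde{\mathsf K}_\nabla+\eta\mathsf I)\le\kappa_{\max}$. The same holds for $\mathsf K_\nabla$ if all $\theta_\ell\le\frac12$. On any design, neither statement holds with a smaller nugget that is independent of $\boldsymbol\theta$.*

*Proof* The diagonal blocks of $\tilde{\mathsf K}_\nabla$ are identity matrices. The triangle inequality gives
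$$\|\tilde{\mathsf K}_\nabla^{1/2}\boldsymbol c\|\le\sum_i\|\boldsymbol c_i\|\le\sqrt n\,\|\boldsymbol c\|.$$
Thus $\tilde{\mathsf K}_\nabla\preceq n\mathsf I$ and $\mathsf K_\nabla\preceq n\mathsf P^2$, and Eq. (5) applies.

As $\boldsymbol\theta\to\boldsymbol0$, the principal submatrix of function values tends to the matrix of ones. For both matrices we then have $\lambda_{\max}\to n$ and $\lambda_{\min}\to0$, which proves the last claim. ∎

**Remark 1** Replacing $\mathsf X$ by $\tau\mathsf X$ and $\boldsymbol\theta$ by $\boldsymbol\theta/\tau^2$ leaves the unregularized model unchanged. In the original coordinates, however, the nugget becomes $\mathsf D(\eta,\tau^2\eta)$. The artificial noise variance on the gradients is therefore proportional to $\tau^2$. This is the loss of accuracy observed in [7, Section 10.2], and it is the reason to minimize the rescaling.

## 5 The ill-conditioning problem

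Define
$$
\gamma=2\max_\ell\theta_\ell,\qquad m=\min\big(1,\,2\min_\ell\theta_\ell\big).
$$
Both numbers are diagonal entries of $\mathsf K_\nabla$. By Eq. (5), no design can satisfy $\kappa(\mathsf K_\nabla+\eta\mathsf I)\le\kappa_{\max}$ unless
$$
\gamma\le n+\kappa_{\max}m. \tag{6}
$$
We call $\boldsymbol\theta$ *admissible* if
$$
\gamma\le\max(1,\;p\,\kappa_{\max}m). \tag{7}
$$
For the Gaussian kernel, this includes every $\boldsymbol\theta$ for which the diagonal of $\mathsf K_\nabla$ has condition number at most $\kappa_{\max}$.

Write $\boldsymbol\theta=\frac\gamma2\boldsymbol\omega$, and call $\boldsymbol\omega\in(0,1]^d$ the *shape* of $\boldsymbol\theta$. Its largest entry is one, and the case treated in [7] is $\boldsymbol\omega=\mathbf1$. Distances are measured by
$$
r_{ij}^2=\sum_\ell\omega_\ell\big(x_i^{(\ell)}-x_j^{(\ell)}\big)^2,\qquad v_{\min}=\min_{i\ne j}r_{ij}, \tag{8}
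$$
so that $t_{ij}=\gamma r_{ij}^2/2$.

**Definition 1** For a given kernel, a design is *safe* for the shape $\boldsymbol\omega$ if $\kappa(\mathsf K_\nabla(\boldsymbol\theta)+\eta\mathsf I)\le\kappa_{\max}$ for every $\kappa_{\max}>1$ and every admissible $\boldsymbol\theta$ of that shape.

As in [7], the scaling of the design is thus independent of $\kappa_{\max}$. Section 8.3 considers a single fixed threshold.

## 6 Relations for bounding the eigenvalues

### 6.1 Bounding one pair of points

The bounds use the functions
$$
g(t)=\big(t+\sqrt{1+t^2}\big)e^{-t},\qquad h_q(t)=\frac{2t}{e^t-q}-e^{-t}, \tag{9}
$$
where $g$ is defined for $t\ge0$, and $h_q$ for $q\ge1$ and $t>\ln q$.

**Lemma 1** *The functions $g$ and $h_q$ are decreasing. Moreover,*
$$
g(t)\le2e^{-t/2},\qquad h_q(t)\ge e^{-t},\qquad\int_0^\infty g\,dt<2.7,\qquad\int_0^\infty h_1\,dt<2.3 .
$$

*Proof* See Section 12.

Row sums charge the coupling between values and gradients to both kinds of row, which produces the factor $\sqrt d$ in [7,8]. The next inequality charges it to the gradients alone.

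**Lemma 2** *Let $i\ne j$ and $t=t_{ij}$. Then $\|\tilde{\mathsf G}_{ij}\|=g(t)$. If $1\le q<e^t$, then*
$$
\boldsymbol c_i^T\tilde{\mathsf G}_{ij}\boldsymbol c_j\le\frac{(a_i+a_j)^2}{4q}+\frac{h_q(t)}4\|\boldsymbol b_i-\boldsymbol b_j\|^2+\frac{e^{-t}}4\|\boldsymbol b_i+\boldsymbol b_j\|^2. \tag{10}
$$

*Proof* Rotate $\boldsymbol z_{ij}$ onto the first axis. After the sign of one row is changed, $e^t\tilde{\mathsf G}_{ij}$ is the direct sum of an identity matrix and
$$\begin{bmatrix}1&\sqrt{2t}\\ \sqrt{2t}&2t-1\end{bmatrix}.$$
The latter has eigenvalues $t\pm\sqrt{1+t^2}$, which gives the norm.

Let $\bar a=(a_i+a_j)/2$ and $\zeta=\boldsymbol z_{ij}^T(\boldsymbol b_j-\boldsymbol b_i)/2$. The two factors in Eq. (3) have mean $\bar a+\zeta$, so their product is at most $(\bar a+\zeta)^2$. The Cauchy–Schwarz inequality gives
$$
e^{-t}(\bar a+\zeta)^2\le\frac{\bar a^2}q+\frac{\zeta^2}{e^t-q},\qquad\zeta^2\le\frac t2\|\boldsymbol b_i-\boldsymbol b_j\|^2 .
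$$
Eq. (10) now follows from $4\boldsymbol b_i^T\boldsymbol b_j=\|\boldsymbol b_i+\boldsymbol b_j\|^2-\|\boldsymbol b_i-\boldsymbol b_j\|^2$. ∎

### 6.2 Bounding the Gaussian matrix

**Proposition 2** *If the points are distinct, then*
$$
\Big(1-\max_i\sum_{j\ne i}g(t_{ij})\Big)\mathsf I\;\preceq\;\tilde{\mathsf G}\;\preceq\;\mathsf D\Big(n,\;1+\max_i\sum_{j\ne i}h_1(t_{ij})\Big). \tag{11}
$$

*Proof* The diagonal blocks contribute $\|\boldsymbol c\|^2$ to $\boldsymbol c^T\tilde{\mathsf G}\boldsymbol c$. For $i\ne j$, Lemma 2 and $h_1(t)\ge e^{-t}$ give
$$
-g(t_{ij})\frac{\|\boldsymbol c_i\|^2+\|\boldsymbol c_j\|^2}2\le\boldsymbol c_i^T\tilde{\mathsf G}_{ij}\boldsymbol c_j\le\frac{a_i^2+a_j^2}2+h_1(t_{ij})\frac{\|\boldsymbol b_i\|^2+\|\boldsymbol b_j\|^2}2 .
$$
Summing over ordered pairs proves both bounds. ∎

The lower bound is the block form of Gershgorin's theorem [4]. When only the minimum distance is used, the upper bound can be sharpened with the inequality $\|\sum_i\boldsymbol b_i\|^2\ge0$, as in Rankin's bound for spherical codes [11].

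**Proposition 3** *If $t_{ij}\ge t$ for all $i\ne j$, and $1\le q<e^t$, then*
$$
\tilde{\mathsf G}\preceq\mathsf D\Big(1+\frac{n-1}q,\;1-e^{-t}+\frac{nt}{e^t-q}\Big). \tag{12}
$$
*If $t_{ij}=t$ for all $i\neq j$, the two quadratic forms agree on a nonzero vector.*

*Proof* By monotonicity, Eq. (10) holds for every pair with the common value $t$. Let $Q=\sum_i\|\boldsymbol b_i\|^2$ and $T=\|\sum_i\boldsymbol b_i\|^2$. Then
$$
\sum_{i\ne j}\|\boldsymbol b_i-\boldsymbol b_j\|^2=2nQ-2T,\qquad\sum_{i\ne j}\|\boldsymbol b_i+\boldsymbol b_j\|^2=2(n-2)Q+2T .
$$
Using $(a_i+a_j)^2\le2a_i^2+2a_j^2$ and adding the diagonal blocks, we get
$$
\boldsymbol c^T\tilde{\mathsf G}\boldsymbol c\le\Big(1+\frac{n-1}q\Big)\sum_ia_i^2+\Big(1+\frac n2h_q(t)+\frac{n-2}2e^{-t}\Big)Q-\frac{h_q(t)-e^{-t}}2\,T .
$$
The last term is nonpositive, and dropping it gives Eq. (12).

If all $t_{ij}=t$, the $\boldsymbol z_i$ form a regular simplex, which we centre at the origin. Take $a_i=1$ and $\boldsymbol b_i=-\beta\boldsymbol z_i$, with $\beta=(e^t-q)/(qt)$. Both factors in Eq. (3) equal $1+\beta t$, and $\boldsymbol b_i-\boldsymbol b_j$ is parallel to $\boldsymbol z_{ij}$. We also have $\bar a/q=\zeta/(e^t-q)$ and $T=0$. Every inequality used is therefore an equality. ∎

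### 6.3 Passing to other kernels

**Lemma 3** *Fix a design and a shape. Suppose that $U\ge0$, $L\ge1$, $U+L\le n$, and*
$$
\Big(1-\frac L\gamma\Big)\mathsf I\preceq\tilde{\mathsf G}\preceq\mathsf D\Big(n,\,1+\frac U\gamma\Big)\qquad\text{for all }\gamma>0. \tag{13}
$$
*Then the design is safe for this shape and every kernel. The bound on the condition number also holds whenever $\gamma\le L$.*

*Proof* Since $2\theta_\ell\le\gamma$, Eq. (13) gives $\mathsf G(s\boldsymbol\theta)\preceq\mathsf D(n,s\gamma+U)$ for all $s>0$. This bound is affine in $s$, so Eq. (2) yields
$$
\lambda_{\max}(\mathsf K_\nabla)\le\max(n,\gamma+U)\le n+\max(0,\gamma-L).
$$
Eq. (5) therefore holds if $\gamma\le L$.

Suppose that $\boldsymbol\theta$ is admissible and $\gamma>L\ge1$, so that $\gamma\le p\kappa_{\max}m$. For $s\ge1$, every diagonal entry of $\mathsf G(s\boldsymbol\theta)$ is at least $m$, and Eq. (13) gives $\mathsf G(s\boldsymbol\theta)\succeq m(1-L/\gamma)\mathsf I$. For $s<1$ we use $\mathsf G(s\boldsymbol\theta)\succeq0$. Hence
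$$
\kappa_{\max}\lambda_{\min}(\mathsf K_\nabla)\ge p\kappa_{\max}m\,(1-L/\gamma)\ge\gamma-L,
$$
and Eq. (5) holds again. ∎

## 7 Bounding $\kappa(\mathsf K_\nabla+\eta\mathsf I)$ with the minimum rescaling

### 7.1 Optimization problem

For a given design we seek the smallest $\tau$ such that $\tau\mathsf X$ is safe. Let $N_i(r)$ be the number of indices $j\ne i$ with $r_{ij}\le r$, and define
$$
W=\max_i\,\sup_{r>0}\frac{N_i(r)}{r^2}=\max_i\,\max_{1\le j<n}\frac j{r_{i,(j)}^2}. \tag{14}
$$
Here $r_{i,(j)}$ is the distance from $\boldsymbol x_i$ to its $j$-th nearest neighbour, and $W=\infty$ if two points coincide. Rescaling by $\tau$ divides $W$ by $\tau^2$.

### 7.2 Solution for every design

**Theorem 1** *For every kernel there is a constant $C_\mu$ such that the following hold for all $n$, $d$, designs, and shapes.*

*(a) If $W\le n/10$, then the design is safe. In addition, $\kappa(\mathsf K_\nabla+\eta\mathsf I)\le\kappa_{\max}$ whenever $\gamma\le n/2$.*

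*(b) If the design is safe, then $W\le C_\mu n$.*

*For the Gaussian kernel one can take $C_\mu=10$.*

*Proof* (a) We have $r_{i,(j)}^2\ge j/W\ge10j/n$. For a nonnegative decreasing function $f$, it follows that
$$
\sum_{j\ne i}f(t_{ij})\le\sum_{j\ge1}f\Big(\frac{5\gamma j}n\Big)\le\frac n{5\gamma}\int_0^\infty f\,dt .
$$
By Lemma 1 and Proposition 2, Eq. (13) holds with $U=0.46n$ and $L=0.54n$. Lemma 3 then applies.

(b) Define
$$\psi(t)=\int s(1-2st)e^{-st}\,d\mu(s).$$
The correlation between the function values at $\boldsymbol x_i$ and $\boldsymbol x_j$ is $\phi(t_{ij})$. The correlation between their $\ell$-th derivatives is
$$
\int s\Big(1-2s\theta_\ell\big(x_i^{(\ell)}-x_j^{(\ell)}\big)^2\Big)e^{-st_{ij}}\,d\mu(s)\ge\psi(t_{ij}).
$$
By dominated convergence, $\phi(t)$ and $\psi(t)$ tend to one as $t\to0$. We can thus choose $\rho\in(0,1)$ with $\rho\ge1-p$, and $t_0>0$, such that $\phi\ge\rho$ and $\psi\ge\rho$ on $[0,t_0]$.

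Fix $i$ and $r$ with $N=N_i(r)\ge1$, and set $\gamma=2t_0/r^2$. We claim that $\gamma N\rho^2\le n$. This is clear if $\gamma\le1$. Otherwise, take $\kappa_{\max}=\gamma/(pm)>1$, for which $\boldsymbol\theta$ is admissible.

Choose $\ell$ with $\omega_\ell=1$, and let $\boldsymbol e$ be the coordinate vector of the $\ell$-th derivative at $\boldsymbol x_i$. Since $\mathsf K_\nabla^2\preceq\lambda_{\max}\mathsf K_\nabla$,
$$
\lambda_{\max}(\mathsf K_\nabla)\ge\frac{\|\mathsf K_\nabla\boldsymbol e\|^2}{\boldsymbol e^T\mathsf K_\nabla\boldsymbol e}\ge\gamma(1+N\rho^2). \tag{15}
$$

Next, take a kind of observation whose variance is $m$, at $\boldsymbol x_i$ and at one of its $N$ neighbours. The corresponding $2\times2$ principal submatrix shows that
$$\lambda_{\min}(\mathsf K_\nabla)\le m(1-\rho)\le pm=\gamma/\kappa_{\max}.$$
The claim follows from Eqs. (5) and (15).

We conclude that $N/r^2\le C_\mu n$ with $C_\mu=1/(2t_0\rho^2)$. For the Gaussian kernel, $t_0=1/7$ and $\rho=\frac57e^{-1/7}$ give $1/(2t_0\rho^2)=\frac{343}{50}e^{2/7}<10$. ∎

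For the Gaussian kernel, $\tau=\sqrt{10W/n}$ is therefore within a factor $10$ of the smallest safe rescaling of the given design. The range covered by part (a) is $\gamma\le\max(n/2,p\kappa_{\max}m)$, which matches the necessary condition (6) up to a constant factor.

### 7.3 One rescaling for all shapes

In [7], unequal hyperparameters are handled by alternating between rescaling and likelihood maximization. The following corollary shows when a single rescaling is enough.

**Corollary 1** *Let $\delta_\ell=\min_{i\ne j}|x_i^{(\ell)}-x_j^{(\ell)}|$. If $\delta_\ell^2\ge20/n$ for all $\ell$, then the design is safe for every shape. Conversely, a design that is safe for every shape has $\delta_\ell^2\ge1/(C_\mu n)$ for all $\ell$.*

*Proof* If $\omega_\ell=1$, then $N_i(r)\le2\lfloor r/\delta_\ell\rfloor\le2r^2/\delta_\ell^2$, so $W\le n/10$. Conversely, Theorem 1 gives $v_{\min}^{-2}\le W\le C_\mu n$ for every shape. Keeping $\omega_\ell=1$ and letting the other entries tend to zero gives $v_{\min}\to\delta_\ell$. ∎

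## 8 Bounding $\kappa(\mathsf K_\nabla+\eta\mathsf I)$ with the minimum $v_{\min}$

### 8.1 Optimization problem

Let $v_{\rm opt}(n,d)$ be the infimum of all $v$ such that every design with $v_{\min}\ge v$ is safe for $\boldsymbol\omega=\mathbf1$. The corresponding problem in [7, Section 8] has the solution $2\sqrt d$. As noted in Remark 2 of that paper, this value is optimal only relative to the Gershgorin bounds used there.

Define $\bar d=\max(d,2)$ and
$$
c_*=\max_{t>0}\frac{2t^2}{e^t-1}=1.2952\ldots,\qquad v_n=\sqrt{c_*+\frac{4\ln(2n-1)}n}. \tag{16}
$$
The maximum is attained at $t_*=1.5936\ldots$, and $v_n\le v_2<1.87$.

### 8.2 Solution for all $n$ and $d$

**Theorem 2** *(a) For every kernel and shape, a design with $v_{\min}\ge\min(10\,n^{-1/\bar d},\,v_n)$ is safe.*

*(b) For every kernel and all $n$ and $d$,*
$$
\frac{n^{-1/\bar d}}{\sqrt{2C_\mu}}\le v_{\rm opt}(n,d)\le\min\big(10\,n^{-1/\bar d},\,v_n\big). \tag{17}
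$$

*(c) For the Gaussian kernel, $v_{\rm opt}(n,d)\to\sqrt{c_*}=1.138\ldots$ as $n\to\infty$ and $d/\ln n\to\infty$.*

*Proof* (a) We have $N_i(r)=0$ for $r<v_{\min}$. For larger $r$, comparing the volumes of disjoint balls of radius $v_{\min}/2$ gives
$$N_i(r)\le(1+2r/v_{\min})^d\le(3r/v_{\min})^{\bar d}.$$
Since $N_i(r)\le N_i(r)^{2/\bar d}\,n^{1-2/\bar d}$, we obtain $W\le9n^{1-2/\bar d}/v_{\min}^2$. Theorem 1 therefore applies if $v_{\min}\ge10n^{-1/\bar d}$.

Now suppose that $v_{\min}\ge v_n$, and put $t=\gamma v_n^2/2$. Since $t/(e^t-1)\le c_*/(2t)$, Proposition 3 with $q=1$ gives the upper bound in Eq. (13) with $U=nc_*/v_n^2$.

Proposition 2, Lemma 1, and $\tilde{\mathsf G}\succeq0$ give
$$
1-\lambda_{\min}(\tilde{\mathsf G})\le\min\big(1,\,2(n-1)e^{-t/2}\big)\le\frac{2\ln(2n-1)}t .
$$
The last inequality is immediate for $t\le2\ln(2n-1)$. It holds for larger $t$ because $te^{-t/2}$ decreases for $t\ge2$.

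The lower bound in Eq. (13) thus holds with $L=4\ln(2n-1)/v_n^2>1$. Since $U+L=n$, Lemma 3 applies.

(b) Only the lower bound remains. Suppose that every design with $v_{\min}\ge v$ is safe. For $d=1$, points with equal spacing $v$ have $W\ge v^{-2}$, and Theorem 1(b) gives the result.

For $d\ge2$, consider the closed ball of radius $vn^{1/d}$. Choose a maximal subset that contains its centre and has all pairwise distances at least $v$. The balls of radius $v$ around these points cover the larger ball, so there are at least $n$ of them. Keep the centre and $n-1$ other points. Then
$$C_\mu n\ge W\ge\frac{n-1}{v^2n^{2/d}}\ge\frac{n^{1-2/d}}{2v^2}.$$

(c) See Section 13.1. ∎

### 8.3 A fixed threshold

Definition 1 covers all thresholds at once. The next proposition shows that little can be gained by tuning the distance to one of them.

**Proposition 4** *Consider the Gaussian kernel with $d\ge2$, $\kappa_{\max}\ge10$, $M=\lceil\ln\kappa_{\max}\rceil$, and $n\ge2M+2$. There is a design with*
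$$v_{\min}\ge\tfrac16\min\big(n^{-1/d},M^{-1/2}\big)$$
*for which $\kappa(\mathsf K_\nabla+\eta\mathsf I)>\kappa_{\max}$ at the admissible value $\boldsymbol\theta=5\cdot\mathbf1$.*

*Proof* See Section 13.2.

## 9 Bounding the preconditioned condition number with the minimum nugget

### 9.1 Optimization problem

In this section the kernel is Gaussian, and the nugget may depend on the design and on $\boldsymbol\theta$, as in [9]. Let $\mathsf B$ be a positive definite *majorant* of $\tilde{\mathsf G}$, meaning that $\tilde{\mathsf G}\preceq\mathsf B$. The eigenvalues of $\mathsf B^{-1/2}\tilde{\mathsf G}\mathsf B^{-1/2}$ lie in $[0,1]$, so
$$
\kappa\Big(\mathsf B^{-1/2}\Big(\tilde{\mathsf G}+\frac{\mathsf B}{\kappa_{\max}-1}\Big)\mathsf B^{-1/2}\Big)\le\kappa_{\max}. \tag{18}
$$
When $\tilde{\mathsf G}$ is singular, the condition $\tilde{\mathsf G}\preceq\mathsf B$ is also necessary for Eq. (18). The nuggets of [8,9] correspond to majorants that are multiples of the identity. We first find the best such multiple for a given separation, and then allow one block for each point.

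### 9.2 Scalar nuggets

**Theorem 3** *Suppose that $t_{ij}\ge t>0$ for all $i\ne j$. Then*
$$
\lambda_{\max}(\tilde{\mathsf G})\le1+(y-1)e^{-t}\le n,\qquad y=\frac{n(1+t)+\sqrt{n^2(1+t)^2-4nt}}2 .
$$
*For $d\ge n-1$, the regular simplex with $t_{ij}=t$ attains the first bound.*

*Proof* The number $y$ is the larger root of $f(u)=u(u-n)-nt(u-1)$. Since $f(n)<0$, we have $y>n$.

Let $y_0=1+(n-1)e^t$, which is at least $n(1+e^t)/2$. Then
$$
f(y_0)=(n-1)\big[y_0(e^t-1)-nte^t\big]\ge n(n-1)e^t(\sinh t-t)\ge0 .
$$
Hence $y\le y_0$, which is the second inequality.

It also follows that $q=(n-1)e^t/(y-1)$ lies in $[1,e^t)$. For this $q$, the identity $f(y)=0$ shows that both entries in Eq. (12) equal $1+(y-1)e^{-t}$. Proposition 3 gives the first inequality and the case of equality. ∎

### 9.3 Point-dependent nuggets

A scalar nugget is dictated by the most crowded part of the design. To avoid this, let $\mathsf B$ be block diagonal with blocks
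$$
\mathsf B_i=\sum_{j=1}^ne^{-t_{ij}}\begin{bmatrix}1&-\boldsymbol z_{ij}^T\\-\boldsymbol z_{ij}&\mathsf I+\boldsymbol z_{ij}\boldsymbol z_{ij}^T\end{bmatrix}. \tag{19}
$$
This is related to the row-sum majorants used in multigrid smoothers [1], but it involves no absolute values and is smooth in $\boldsymbol\theta$. Forming and factoring the blocks takes $O(n^2d^2+nd^3)$ operations.

Let $S=\sum_{i,j}e^{-t_{ij}}$ be the sum of the entries of the gradient-free matrix, and let $\mathsf J=\operatorname{diag}(1,2,\dots,2)$ have size $d+1$.

**Theorem 4** *For every design and every $\boldsymbol\theta$, we have $\tilde{\mathsf G}\preceq\mathsf B$ and $\mathsf I\preceq\mathsf B\preceq2n\mathsf I$. Every block-diagonal majorant of $\tilde{\mathsf G}$, with one block $\mathsf B_i'$ for each point, satisfies*
$$
\sum_i\mathsf B_i\;\preceq\;S\,\mathsf J\;\preceq\;e^{3/2}\sum_i\mathsf B'_i. \tag{20}
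$$

*Proof* Bound each product in Eq. (3) by the mean of the squares of its factors. Summing gives
$$
\boldsymbol c^T\tilde{\mathsf G}\boldsymbol c\le\sum_{i,j}e^{-t_{ij}}\big[(a_i-\boldsymbol z_{ij}^T\boldsymbol b_i)^2+\|\boldsymbol b_i\|^2\big]=\boldsymbol c^T\mathsf B\boldsymbol c .
$$
Each term of Eq. (19) is positive semidefinite, with norm at most $(2+2t_{ij})e^{-t_{ij}}\le2$. The term $j=i$ is the identity. Thus $\mathsf I\preceq\mathsf B\preceq2n\mathsf I$.

By antisymmetry, $\sum_{i,j}e^{-t_{ij}}\boldsymbol z_{ij}=\boldsymbol0$. Testing $\tilde{\mathsf G}\succeq0$ with $\boldsymbol c_i=(0,\boldsymbol b)$ for all $i$ gives $\sum_{i,j}e^{-t_{ij}}\boldsymbol z_{ij}\boldsymbol z_{ij}^T\preceq S\,\mathsf I$. These two facts prove the first inequality in Eq. (20).

For the second, let $\boldsymbol w$ be a standard normal vector in $\mathbb R^d$. Differentiating the Fourier representation of the Gaussian kernel gives, for complex $\boldsymbol c$,
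$$
\boldsymbol c^H\tilde{\mathsf G}\boldsymbol c=\mathbb E\,\Big|\sum_j(a_j+\mathrm i\,\boldsymbol w^T\boldsymbol b_j)\,e^{\mathrm i\boldsymbol w^T\boldsymbol z_j}\Big|^2 .
$$
Put $F(\boldsymbol w)=|\sum_je^{\mathrm i\boldsymbol w^T\boldsymbol z_j}|^2$, so that $F\ge0$ and $\mathbb EF(\boldsymbol w)=S$.

Write an arbitrary real vector of length $d+1$ as $\boldsymbol\xi=(a,\beta\boldsymbol u)$ with $\|\boldsymbol u\|=1$. Testing the majorant with $\boldsymbol c_j=e^{\pm\mathrm i\boldsymbol u^T\boldsymbol z_j}\boldsymbol\xi$ gives
$$
\boldsymbol\xi^T\Big(\sum_j\mathsf B_j'\Big)\boldsymbol\xi\ge\mathbb E\big[(a^2+\beta^2(\boldsymbol u^T\boldsymbol w)^2)\,F(\boldsymbol w\pm\boldsymbol u)\big].
$$
Shift the variable of integration and average over the two signs. With $\sigma=\boldsymbol u^T\boldsymbol w$, the right-hand side becomes
$$
e^{-1/2}\,\mathbb E\big[(a^2\cosh\sigma+\beta^2H(\sigma))\,F(\boldsymbol w)\big],\qquad H(\sigma)=(\sigma^2+1)\cosh\sigma-2\sigma\sinh\sigma .
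$$
Since $H'(\sigma)=(\sigma^2-1)\sinh\sigma$, the minimum of $H$ is $H(\pm1)=2/e$. The expression is therefore at least
$$e^{-3/2}S\,(a^2+2\beta^2)=e^{-3/2}S\,\boldsymbol\xi^T\mathsf J\boldsymbol\xi,$$
which completes the proof. ∎

The total nugget is thus within a factor $e^{3/2}<4.5$ of the smallest that any block-diagonal majorant allows. This holds for the function values and for every directional derivative at once.

## 10 Results and discussion

### 10.1 Comparison with earlier bounds

The table lists the guarantees for the Gaussian kernel. Nuggets are multiplied by $\kappa_{\max}-1$.

| Method | Nugget | Distance | Hyperparameters |
|---|---|---|---|
| Rescaling [7] | $n$ | $2\sqrt d$ | equal, up to diagonal dominance |
| Theorem 2 | $n$ | $\min(10n^{-1/\bar d},v_n)$ | any given shape, Eq. (7) |
| Corollary 1 | $n$ | $\sqrt{20/n}$ in each coordinate | all shapes, Eq. (7) |
| Preconditioning [8] | order $n\sqrt d$ | none | all |
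| Proposition 1 | $n$ | none | all |
| Preconditioning [9] | largest absolute row sum $R$ of $\tilde{\mathsf G}$ | none | all |
| Theorem 4 | at most $2S/n$ on average | none | all |

For $n=d=100$, the required distance falls from $20$ to $1.23$ with the same nugget. By Remark 1, the artificial noise variance on the gradients falls by a factor of more than $260$.

The smaller distance does not come from narrowing the range of length scales. The scale-invariant product $\theta v_{\min}^2$ is covered in [7] up to order $\ln(nd)$. Here it is covered at least up to order $\kappa_{\max}/n$.

Since $R\ge S/n$, the average nugget of Theorem 4 is never more than twice that of [9]. It can be smaller by a factor of order $\sqrt{nd}$. To see this, place $\lfloor\sqrt n/2\rfloor$ of the $\boldsymbol z_i$ at each of $\boldsymbol0$ and $d^{-1/2}\mathbf1$, and isolate the others. Then $S\le2n$, whereas $R\ge\lfloor\sqrt n/2\rfloor\sqrt{d/e}$.

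### 10.2 Steps for the non-intrusive method

1. Choose $\kappa_{\max}$ and calculate $\eta$ from Eq. (4).
2. Calculate the scale factors $\tau_\ell$ with one of the following rules.
   - (a) To cover all shapes with $\min_\ell\omega_\ell\ge\omega_0$, compute $W$ and $v_{\min}$ from Euclidean distances. Use $\tau_\ell=\omega_0^{-1/2}\min(\sqrt{10W/n},\,v_n/v_{\min})$.
   - (b) To cover every shape when no coordinate values are repeated, use $\tau_\ell=\sqrt{20/n}\,/\delta_\ell$.
   - (c) To cover a search box $\theta_\ell\le\bar\theta_\ell$ in the original units, use $\tau_\ell=(2\bar\theta_\ell)^{1/2}$. Proposition 1 then applies, even with repeated points.
3. Multiply the $\ell$-th coordinates by $\tau_\ell$ and divide the $\ell$-th derivatives by $\tau_\ell$.
4. Maximize the likelihood over the admissible hyperparameters covered by the chosen rule. No condition number needs to be computed.

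## 11 Conclusions

The rescaling needed to bound the condition number of a gradient-enhanced covariance matrix has been determined for every design, up to a constant that depends only on the kernel. The guarantee extends to unequal hyperparameters and to the rational quadratic and Matérn kernels. The required distance does not grow like $\sqrt d$. It is bounded in $d$ and decreases like $n^{-1/\max(d,2)}$, and this order cannot be improved. With preconditioning, the gradient-free nugget always suffices, and for the Gaussian kernel it can be replaced by a near-optimal point-dependent one.

The constants in Theorems 1 and 4 are not claimed to be sharp. The effect of the smaller nuggets on a Bayesian optimizer has not been tested here.

## 12 Proof for Section 6

We prove Lemma 1. The function $g$ is decreasing because $(\ln g)'=(1+t^2)^{-1/2}-1\le0$. We also have
$$g(t)e^{t/2}\le(1+2t)e^{-t/2}\le4e^{-3/4}<2.$$
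Integration by parts gives
$$
\int_0^\infty g\,dt=2+\int_0^\infty\frac{t\,e^{-t}}{\sqrt{1+t^2}}\,dt\le2+\int_0^\infty\min(t,1)\,e^{-t}\,dt=3-\frac1e<2.7 .
$$

The function $h_1$ is decreasing because
$$
(e^t-1)^2h_1'(t)=2(e^t-1-te^t)+e^t-2+e^{-t}=\sum_{j\ge2}\big(3+(-1)^j-2j\big)\frac{t^j}{j!}\le0 .
$$
The bound $h_1(t)\ge e^{-t}$ is equivalent to $t\ge1-e^{-t}$. Since $\int_0^\infty t/(e^t-1)\,dt=\pi^2/6$, the integral of $h_1$ is $\pi^2/3-1<2.3$.

Finally,
$$
h_q(t)-h_1(t)=2(q-1)\cdot\frac t{e^t-1}\cdot\frac1{e^t-q}
$$
is nonnegative and nonincreasing for $t>\ln q$. The statements for $h_q$ follow. ∎

## 13 Proofs for Section 8

### 13.1 Proof of Theorem 2(c)

Since $v_n\to\sqrt{c_*}$, only the lower bound is needed. Fix $0<v<\sqrt{c_*}$, and put $t=t_*$ and $\gamma=2t/v^2>1$. Then $\gamma t>2t^2/c_*=e^t-1$, so
$$e^{-t}(1+\gamma t)>1.$$

Let $\epsilon=2\sqrt{(\ln n)/d}$, which tends to zero. Draw $\boldsymbol u_1,\dots,\boldsymbol u_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $i\ne j$, Hoeffding's inequality gives
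$$\Pr(|\boldsymbol u_i^T\boldsymbol u_j|>\epsilon)\le2e^{-d\epsilon^2/2}=2/n^2.$$
By a union bound, there are unit vectors with $|\boldsymbol u_i^T\boldsymbol u_j|\le\epsilon$ for all $i\ne j$.

Set $\boldsymbol z_i=\sqrt{t/(1-\epsilon)}\,\boldsymbol u_i$ and $\boldsymbol x_i=\boldsymbol z_i/\sqrt\gamma$. Then $t\le t_{ij}\le t(1+\epsilon)/(1-\epsilon)$ for $i\ne j$, and so $v_{\min}\ge v$.

Take $\boldsymbol c_i=(1,-\gamma\boldsymbol z_i)$. The $\boldsymbol z_i$ have equal norms, so $\boldsymbol z_{ij}^T\boldsymbol z_i=t_{ij}$. Eq. (3) gives, uniformly in $i\ne j$,
$$
\boldsymbol c_i^T\tilde{\mathsf G}_{ij}\boldsymbol c_j=e^{-t_{ij}}\big[(1+\gamma t_{ij})^2+\gamma^2\boldsymbol z_i^T\boldsymbol z_j\big]=e^{-t}(1+\gamma t)^2+o(1).
$$
The diagonal terms are nonnegative, and $\|\mathsf P^{-1}\boldsymbol c\|^2=n(1+\gamma t+o(1))$. Hence
$$
\lambda_{\max}(\mathsf G)\ge\frac{\boldsymbol c^T\tilde{\mathsf G}\boldsymbol c}{\|\mathsf P^{-1}\boldsymbol c\|^2}\ge n\big(e^{-t}(1+\gamma t)-o(1)\big).
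$$

Fix any $\kappa_{\max}\ge\gamma$, so that $\boldsymbol\theta$ is admissible. Since $\lambda_{\min}(\mathsf G)\le1$, the condition in Eq. (5) eventually fails. Thus $\liminf v_{\rm opt}\ge v$, and we let $v\to\sqrt{c_*}$. ∎

### 13.2 Proof of Proposition 4

Let $v=\frac16\min(n^{-1/d},M^{-1/2})$ and $\gamma=10$. As in the proof of Theorem 2(b), place $n-M-1\ge n/2$ points at pairwise distances at least $v$ in a ball of radius $vn^{1/d}\le\frac16$, with one point at the centre. Between the centre and each of the others we have $t_{ij}\le5/36<1/7$. The estimate in Eq. (15), with $\rho=\frac57e^{-1/7}$, gives
$$\lambda_{\max}(\mathsf G)\ge5\rho^2n>1.9n>n+1.$$

Place the remaining $M+1$ points on a line with spacing $v$, at distance at least $v$ from the ball. Give their function values the weights $a_j=(-1)^j\binom Mj$ for $0\le j\le M$, and set all other entries of $\boldsymbol c$ to zero. For a standard normal variable $w$,
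$$
\boldsymbol c^T\mathsf G\boldsymbol c=\mathbb E\big|1-e^{\mathrm i\sqrt\gamma\,vw}\big|^{2M}\le(\gamma v^2)^M\frac{(2M)!}{2^MM!},\qquad\|\boldsymbol c\|^2=\binom{2M}M .
$$
Therefore
$$\lambda_{\min}(\mathsf G)\le M!\,(5v^2)^M\le(5/36)^M\le1/\kappa_{\max}.$$
It follows that $\lambda_{\max}(\mathsf G)-\kappa_{\max}\lambda_{\min}(\mathsf G)>n$, and Eq. (5) completes the proof. ∎
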